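\documentclass[letterpaper,10pt,journal,onecolumn,final]{IEEEtran}
\usepackage{amssymb,amsmath,amsthm,mathtools}
\usepackage[noadjust]{cite}
\usepackage{algorithm,algpseudocode}
\usepackage[hidelinks]{hyperref}
\allowdisplaybreaks

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{assumption}{Assumption}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\newtheorem{example}{Example}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cJ}{\mathcal{J}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cU}{\mathcal{U}}
\newcommand{\de}{\mathrm{d}}
\newcommand{\T}{^\top}
\newcommand{\ps}{p^{\star}}
\newcommand{\eps}{\varepsilon}
\newcommand{\norm}[1]{\lVert#1\rVert}
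\newcommand{\ip}[2]{\langle#1,#2\rangle}
\newcommand{\fin}{\hfill$\square$}

\title{\LARGE\bf Communication--Accuracy Trade-offs for the\\
Macroscopic Optimization of Anonymous Multi-Agent Systems}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study how much communication a swarm needs in order to match a bounded target density on a cube of $\R^d$.
We consider $N$ anonymous agents with independent, identically distributed private data.
They choose their states after $r$ rounds of local communication, which reach $V$ agents each, and after receiving $B$ bits of arbitrary common information on the whole swarm.
The graph is vertex-transitive with doubling growth, or arbitrary if $r=0$.
For costs comparable to a squared Sobolev norm of order $-(d+\alpha)/2$, such as the energy distance, we prove that every protocol has expected cost at least of order $N^{-1}\min\{N,(B+1)V\}^{-\alpha/d}$.
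When $0<\alpha<\min\{2,d\}$, we design a protocol that attains this bound for all $N$, $B$, and $r$, so that local and macroscopic communication multiply.
For every $\alpha>0$, feedback of quantized moments attains the bound when $r=0$ and $N$ is polynomially larger than $B$.
We also consider the bilevel problem of Brumali, Carnevale, Mart\'inez, and Notarstefano, with $m$ Legendre statistics, a target in the model, and small regularization.
For large $m$ and sufficiently large $N$, solving it exactly without local rounds takes $\Theta(m\log N)$ bits.
\end{abstract}

\section{INTRODUCTION}

A large swarm is usually judged by the density that it forms, rather than by the position of any one agent.
Accordingly, many control strategies let each agent react to its own state and to an estimate of a macroscopic quantity.
This quantity may be the whole density~\cite{bandy,dibernardo} or a few of its moments~\cite{belta,yang,chenmarina}.
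In~\cite{bild}, Brumali, Carnevale, Mart\'inez, and Notarstefano compress the density into the $m$ parameters of an exponential family.
They formulate a bilevel problem and study the convergence of their algorithm, BILD-MACRO, to stationary points.
The follow-up~\cite{rebild} reduces the messages to $4m$ scalars per iteration and presents $m$ as a way to trade accuracy for communication.
These works do not quantify that trade-off.
It remains to understand what accuracy a given amount of macroscopic information can buy, whether moments are a good way to spend it, and how it compares with communication between neighbors.

Some related questions have known answers.
Independent sampling from the target uses no communication and has squared error of order $1/N$.
The much smaller error available to a central planner is the subject of discrepancy and quadrature theory~\cite{beck,brandolini}.
The communication needed to coordinate actions is studied in~\cite{cuff}, and the number of broadcast bits needed to give users distinct slots is studied in~\cite{kang}.
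The model closest to ours is the coordination complexity of~\cite{cummings}, in which an omniscient coordinator broadcasts a short message and there is no local communication.
For approximately matching $N$ agents to $m$ types of goods, that work gives a lower bound of order $m$ and an upper bound of order $m\log N$.
Limitations of purely local controllers for continuum swarms are investigated in~\cite{emerick}.
We are not aware of earlier bounds for density matching in which the two forms of communication act together.

We make three contributions.
First, we prove a lower bound for all protocols run by anonymous agents with independent, identically distributed (i.i.d.) private data.
Suppose that each agent hears from $V$ agents of a vertex-transitive graph with doubling growth, and receives $B$ common bits.
For a bounded target and a cost of smoothness $\alpha>0$, in the sense of Assumption~\ref{ass:cost}, the expected cost is at least of order
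\begin{align}\label{eq:rate}
   \mathcal{R}(N,B,V)\coloneqq \frac1N\,\min\{N,(B+1)V\}^{-\alpha/d}.
\end{align}
Second, we design a protocol, TEAM-SPLIT, that attains~\eqref{eq:rate} for all values of the resources when $\alpha<\min\{2,d\}$.
This range includes the energy distance for robots in the plane or in space.
In this range the two resources enter only through their product, and centralized accuracy is reached exactly when $(B+1)V$ is at least of order $N$.
For all $\alpha$, we show that quantized moments attain~\eqref{eq:rate} if there are no local rounds and $N\ge(B+1)^{3+5\alpha/d}$.
Third, we treat the bilevel problem of~\cite{bild} with Legendre statistics, a target in the model, and small regularization.
For large $m$, sufficiently large $N$, and no local rounds, we determine up to constants the number of bits needed for each accuracy below a constant multiple of $m/N$, including exact optimality.

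The main technical step is an anti-concentration inequality for the empirical measure of locally dependent points.
Its proof borrows the idea of conditioning to obtain independent neighborhoods from work on sampling lower bounds~\cite{viola,kow}.
It also uses the Fourier method of Hal\'asz~\cite{halasz} and a Gaussian H\"older inequality~\cite{cdp}.
The protocol combines random-priority clustering~\cite{ckr}, tree splitting~\cite{capetanakis}, Owen's scrambling~\cite{owen}, and sampling along a space-filling curve~\cite{heowen}.

Section~\ref{sec:setup} describes the model.
Section~\ref{sec:algo} introduces TEAM-SPLIT and states the two theorems, which Section~\ref{sec:analysis} proves.
The longer proofs of the lemmas are collected in the Appendix.

\paragraph*{Notation}
We write $\delta_a$ for the unit mass at $a$ and $\hat\chi(\xi)\coloneqq\int e^{-\mathrm{i}\xi\T a}\de\chi(a)$ for the Fourier transform of a signed measure $\chi$.
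Densities are identified with the measures that they define.
The length of a binary word $v$ is $|v|$, juxtaposition of words is concatenation, and $\oplus$ is addition modulo two.
Positive constants $c$ and $C$ may change from line to line.
An integer $z$ is always transmitted with a prefix-free code of length at most $2+2\log_2(1+|z|)$, see~\cite{elias}.

\section{Problem Setup and Communication Model}\label{sec:setup}

Each of $N$ agents has to select a \emph{microscopic} state $x_i\in\cC\coloneqq[-1,1]^d$.
The \emph{macroscopic} behavior of a configuration $x\in\cC^N$ is its empirical measure $\nu_x\coloneqq\frac1N\sum_{i=1}^N\delta_{x_i}$.
The agents are the nodes of an undirected graph $\cG$, over which they may communicate for $r\ge0$ rounds.
For real $t\ge0$, let $\cB(i,t)$ be the set of agents at graph distance at most $t$ from $i$.

\begin{assumption}\label{ass:graph}
Either $r=0$, or $\cG$ is vertex-transitive and $V(t)\coloneqq|\cB(i,t)|$ satisfies $V(6t)\le\Gamma V(t)$ for all $t\in[0,r]$. \fin
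\end{assumption}

We set $V\coloneqq V(r)$, with $V=\Gamma=1$ if $r=0$.
Rings and toroidal grids satisfy Assumption~\ref{ass:graph} for all $N$ and $r$, with $\Gamma$ depending only on the dimension of the grid.

\subsection{Protocols}

Agent $i$ holds a private \emph{seed} $\omega_i$.
It contains an infinite sequence of fair bits and possibly other data, such as an initial state.
The seeds are i.i.d.
All agents also observe a public random variable $\zeta$, independent of $\omega\coloneqq(\omega_1,\dots,\omega_N)$.
As in the local model of distributed computing~\cite{linial}, the \emph{view} of agent $i$ is the subgraph on $\cB(i,r)$, rooted at $i$ and marked with the seeds.
The agents are anonymous, meaning that views are considered up to isomorphism.

\begin{definition}\label{def:protocol}
An $(r,B)$-\emph{protocol} consists of measurable maps $\mathsf M$ and $\mathsf D$.
The first produces a binary word $s=\mathsf M(\omega,\zeta)$ with $\E|s|\le B$.
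The second produces the states $x_i=\mathsf D(\text{view of }i,\,s,\,\zeta)\in\cC$. \fin
\end{definition}

The maps may depend on $N$, on $\cG$, and on the problem to be solved.
Local messages, computation, and motion are not charged.
Anonymity is essential, since agents numbered from $1$ to $N$ could move to precomputed states without communicating.
Random serial numbers are allowed, as they are part of the seeds.

\begin{remark}
Iterative methods are covered by letting $s$ be the complete record of the common signals.
For instance, consider the ideal hypergradient iteration of~\cite{bild}, in which each agent moves according to its own state and to a common vector.
With i.i.d.\ initial states, this is a $(0,B)$-protocol once those vectors are transmitted with $B$ bits in total.
Likewise, $r$ iterations of BILD-MACRO with identical agents, uniform weights, and i.i.d.\ initialization form an $(r,0)$-protocol, even with real-valued messages. \fin
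\end{remark}

\subsection{Macroscopic Costs}

\begin{assumption}\label{ass:target}
The target $\ps$ is a probability density on $\cC$ with $\ps\le\bar p<\infty$. \fin
\end{assumption}

We first measure the distance of the actual swarm from the target.
For $\alpha>0$, let $\cH$ be the Sobolev space $H^{-(d+\alpha)/2}(\R^d)$, with norm
\begin{align*}
   \norm{\chi}_\alpha^2\coloneqq\int_{\R^d}|\hat\chi(\xi)|^2\,(1+\norm{\xi}^2)^{-(d+\alpha)/2}\,\de\xi .
\end{align*}
It contains all finite measures, and the map $a\mapsto\delta_a$ is bounded and continuous.
We write $\beta\coloneqq\alpha/d$.

\begin{assumption}\label{ass:cost}
There are $\alpha>0$ and $L\ge1$ such that the measurable cost $\cJ:\cC^N\to\R$ satisfies
$L^{-1}\norm{\nu_x-\ps}_\alpha^2\le\cJ(x)\le L\norm{\nu_x-\ps}_\alpha^2$ for all $x\in\cC^N$. \fin
\end{assumption}

\begin{example}
Let $\chi=\nu_x-\ps$.
The integrated squared error $\int(G*\chi)^2$ of a kernel density estimate satisfies Assumption~\ref{ass:cost} when $|\hat G(\xi)|^2$ is comparable to $(1+\norm\xi^2)^{-(d+\alpha)/2}$, as for Mat\'ern kernels.
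For $\alpha\in(0,2)$, so does the energy distance $-\iint\norm{a-b}^\alpha\de\chi(a)\de\chi(b)$, whose standard form has $\alpha=1$.
Indeed, it is a multiple of $\int|\hat\chi(\xi)|^2\norm\xi^{-d-\alpha}\de\xi$, see~\cite{szekely}.
Low frequencies are controlled by the bound $|\hat\chi(\xi)|\le C\norm\xi\norm\chi_\alpha$ for $\norm\xi\le1$, which follows by testing $\chi$ against a smooth cutoff of $e^{-\mathrm i\xi\T a}-1$. \fin
\end{example}

We also study the compressed cost used in~\cite{bild}.
Let $\phi:\cC\to\R^m$ collect the nonconstant products of Legendre polynomials of degree at most $\kappa$ in each coordinate, so that $m=(\kappa+1)^d-1$.
Let $p(a,y)\coloneqq e^{y\T\phi(a)}/Z(y)$ be the corresponding family of densities on $\cC$.
With $\mu(x)\coloneqq\frac1N\sum_i\phi(x_i)$ and $w>0$, the bilevel problem reads
\begin{subequations}\label{eq:bilevel}
\begin{align}
   \min_{x\in\cC^N}\quad&\ell(x)\coloneqq\int_\cC p(a,\theta(x))\ln\frac{p(a,\theta(x))}{\ps(a)}\,\de a\\
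   \text{s.t.}\quad&\theta(x)=\operatorname*{argmin}_{y\in\R^m}\ -y\T\mu(x)+\ln Z(y)+\tfrac w2\norm y^2 .
\end{align}
\end{subequations}

\section{TEAM-SPLIT Design and Optimality Properties}\label{sec:algo}

TEAM-SPLIT is designed for $\alpha<\min\{2,d\}$ and is summarized in Algorithm~\ref{alg}.
Local rounds group the agents into teams.
A team of size $2^k$ places one member in each of $2^k$ cells of equal target mass.
A single \emph{address} determines the locations of all the members inside their cells.
The common bits then balance the addresses of different teams.
Every such bit acts in $2^k$ cells at once, which is why the two resources multiply.

\begin{algorithm}[t]
\caption{TEAM-SPLIT}\label{alg}
\begin{algorithmic}[0]
\State \textbf{Team formation (local rounds)}
\State Each agent $i$ draws a uniform priority and takes as its head the agent of highest priority in $\cB(i,r/3)$.
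\State The agents with the same head are sorted by priority and cut into teams whose sizes are distinct powers of two.
\State \textbf{Address selection (common bits)}
\For{$k=0,\dots,\bar k$, $\ j=0,\dots,J_k-1$, and $v\in\{0,1\}^j$}
  \Repeat
    \State Each of the $n_{k,v}$ teams of size $2^k$ whose address starts with $v$ draws a fresh fair bit as its digit $u_{j+1}$.
    \State One bit announces whether the test~\eqref{eq:test} holds.
  \Until{the test holds}
\EndFor
\State Each team completes its address $u=u_1u_2\cdots$ with independent fair bits.
\State \textbf{Microscopic state selection}
\State The member of rank $a\in\{0,1\}^k$ in a team of size $2^k$ with address $u$ selects the state~\eqref{eq:state}.
\end{algorithmic}
\end{algorithm}

\subsection{Forming Teams and Selecting Addresses}

We call the set of agents with a given head a \emph{cluster}.
The sizes of its teams are the terms in the binary expansion of its size.
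A cluster has at most $V$ agents, so each team has size $2^k$ with $k\le\bar k\coloneqq\lfloor\log_2V\rfloor$.
The random bits of a team are read from the seed of its first member, independently of the priorities.

Let $\Delta_{k,v}$ be the number of teams of size $2^k$ whose address starts with $v0$, minus the number whose address starts with $v1$.
A draw is accepted when
\begin{align}\label{eq:test}
   |\Delta_{k,v}|\le1+\sqrt{2^{|v|-J_k}\,n_{k,v}} .
\end{align}
Hence each common bit is a threshold test on two sums over the network.
To choose the depths, set
\begin{align*}
   \tilde B\coloneqq\min\{B,\,N/V-1\},\qquad B_k\coloneqq(1-2^{\beta-1})\,2^{-(1-\beta)(\bar k-k)}\tilde B .
\end{align*}
Let $J_k$ be the largest integer $J\ge1$ with $10\cdot2^J\le B_k$, and let $J_k=0$ if there is none.
Then $2^{J_k}\ge\max\{1,B_k/20\}$, so
\begin{align}\label{eq:depth}
   \textstyle\sum_kB_k\le B,\qquad c\,(\tilde B+1)\,2^{-(1-\beta)(\bar k-k)}\le2^{J_k}\le N/V .
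\end{align}

\subsection{Microscopic State Selection}

Let $\gamma:[0,1]\to\cC$ be a surjective $(1/d)$-H\"older curve, such as a Peano curve~\cite{milne}.
Let $Q:[0,1]\to[0,1]$ be the quantile function of $\min\gamma^{-1}(X)$, where $X$ has law $\ps$.
Then $Q$ is nondecreasing, and $\psi\coloneqq\gamma\circ Q$ maps the uniform law to $\ps$.
The public variable $\zeta$ consists of independent fair bits $\zeta(a,v)$, indexed by pairs of binary words.
An agent $i$ with rank $a$ and address $u$ computes
\begin{align}\label{eq:state}
   \tilde u_{j+1}\coloneqq u_{j+1}\oplus\zeta(a,u_1\cdots u_j)\quad(j\ge0),\qquad x_i\coloneqq\psi(t_i),
\end{align}
where $t_i\in[0,1]$ has binary digits $a\tilde u_1\tilde u_2\cdots$.
This scrambling prevents the errors in different cells from adding up coherently.

\subsection{Optimality Properties}

Our first theorem concerns the accuracy of the actual swarm.

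\begin{theorem}\label{thm:main}
Under Assumptions~\ref{ass:graph}, \ref{ass:target}, and~\ref{ass:cost}, there are $c,C>0$, depending only on $d$, $\alpha$, $L$, $\bar p$, and $\Gamma$, such that the following statements hold for all $B\ge0$, with $\mathcal R$ as in~\eqref{eq:rate}.
\begin{enumerate}
\item[(i)] Every $(r,B)$-protocol satisfies $\E\,\cJ(x)\ge c\,\mathcal R(N,B,V)$.
\item[(ii)] If $\alpha<\min\{2,d\}$, then TEAM-SPLIT is an $(r,B)$-protocol with $\E\,\cJ(x)\le C\,\mathcal R(N,B,V)$.
\item[(iii)] For every $\alpha>0$, if $N\ge(B+1)^{3+5\alpha/d}$, then there is a $(0,B)$-protocol with $\E\,\cJ(x)\le C\,\mathcal R(N,B,1)$. Its message consists of at most $B$ quantized empirical moments. \fin
\end{enumerate}
\end{theorem}

\begin{remark}
Consider planar robots with the standard energy distance and a ring as communication graph.
The best expected cost is of order $N^{-1}\min\{N,(B+1)(r+1)\}^{-1/2}$.
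Budgets that do not grow with $N$ improve on independent sampling only by a constant factor.
Either $\sqrt N$ bits or $\sqrt N$ rounds give the order $N^{-5/4}$.
Together they give the centralized order $N^{-3/2}$. \fin
\end{remark}

For problem~\eqref{eq:bilevel}, let $B_r^\star(\eps)$ be the infimum of the budgets $B$ for which some $(r,B)$-protocol achieves $\ell(x)\le\eps$ with probability at least $1/2$.
Let $\Lambda_\eps\coloneqq\min\{N,\,m/(N\eps)\}$, with $\Lambda_0\coloneqq N$.

\begin{theorem}\label{thm:bilevel}
Suppose that Assumptions~\ref{ass:graph} and~\ref{ass:target} hold and that $\ps=p(\cdot,\theta^\star)$ for some $\theta^\star\in\R^m$.
There are $c,C>0$, depending only on $d$, $\bar p$, and $\Gamma$, and $\bar w>0$, depending on $d$, $\kappa$, and $\theta^\star$, with the following property.
For every $w\in(0,\bar w)$ there is $\bar N$ such that, for all $N\ge\bar N$ and $\eps\in[0,cm/N]$:
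\begin{enumerate}
\item[(i)] if $m\ge CV$, then $(B_r^\star(\eps)+1)\,V\ge c\,m\log_2\Lambda_\eps$;
\item[(ii)] $B_0^\star(\eps)\le C\,m\log_2\Lambda_\eps$. \fin
\end{enumerate}
\end{theorem}

For $r=0$ and $m$ larger than a constant, the two bounds match.
In particular, an exact solution of~\eqref{eq:bilevel} takes $\Theta(m\log N)$ common bits.
The macroscopic state has a dimension independent of $N$, but the information needed to optimize it exactly grows with $N$.

\section{Optimality Analysis}\label{sec:analysis}

Assumptions~\ref{ass:graph} and~\ref{ass:target} are in force from now on.

\subsection{Preparatory Results}

A kernel $\cK:\cC\times\cC\to\R$ is \emph{admissible} if it is continuous, symmetric, positive semidefinite, pointwise nonnegative, and satisfies $\cK(a,a)\ge1$.
We write $\norm\chi_\cK^2\coloneqq\iint\cK\,\de\chi\,\de\chi$.
A Borel set $\cS\subset\cC^N$ is $(R,\tau)$-\emph{narrow} if, for some admissible kernel and all $x,x'\in\cS$,
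\begin{align}\label{eq:narrow}
   \norm{\nu_x}_\cK^2\le1/R,\qquad\norm{\nu_x-\nu_{x'}}_\cK^2\le\tau/N .
\end{align}
Informally, the configurations in $\cS$ occupy at least $R$ distinguishable regions, and they differ by a fraction $\tau$ of the sampling variance.
The key lemma shows that local rules rarely land in such a set.

\begin{lemma}\label{lem:anti}
Let $\cS$ be $(R,\tau)$-narrow, with
\begin{align}\label{eq:range}
   R\ge16\,\Gamma^2V,\qquad R/N\le\tau\le1/(200\,\Gamma).
\end{align}
Suppose that each $x_i$ is a measurable function of the seeds in $\cB(i,r)$ and that all $x_i$ have the same law. Then
\begin{align*}
   \PP(x\in\cS)\le2\,(200\,\Gamma\tau)^{R/(2^{11}\Gamma^2V)} .\tag*{$\square$}
\end{align*}
\end{lemma}

Appendix~\ref{app:anti} contains the proof. A counting argument turns the lemma into a communication bound.

\begin{lemma}\label{lem:bits}
Let $\cS$ be $(R,\tau)$-narrow and let~\eqref{eq:range} hold.
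If an $(r,B)$-protocol achieves $\PP(x\in\cS)\ge1/2$, then
\begin{align*}
   (B+1)V\ge\frac{R}{2^{13}\Gamma^2}\log_2\frac1{200\,\Gamma\tau}.\tag*{$\square$}
\end{align*}
\end{lemma}

\begin{proof}
By Markov's inequality, the event $\{x\in\cS,\ |s|\le4B\}$ has probability at least $1/4$.
For a fixed word $s_0$, let $x^{s_0}$ be the configuration obtained by giving $s_0$ to the rule $\mathsf D$, whatever the seeds are.
Conditionally on $\zeta$, Lemma~\ref{lem:anti} applies to $x^{s_0}$, since the views have a common law by Assumption~\ref{ass:graph}.
There are fewer than $2^{4B+1}$ words of length at most $4B$.
Hence $1/4\le2^{4B+2}(200\,\Gamma\tau)^{R/(2^{11}\Gamma^2V)}$, and taking logarithms gives the claim.
\end{proof}

The next lemma, proved in Appendix~\ref{app:teams}, accounts for the resources used by Algorithm~\ref{alg}.

\begin{lemma}\label{lem:teams}
TEAM-SPLIT is an $(r,B)$-protocol. For every $k$, the number $M_k$ of teams of size $2^k$ satisfies $\E M_k\le\Gamma^3N/V$. \fin
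\end{lemma}

Finally, we describe problem~\eqref{eq:bilevel} near its solutions when $\ps=p(\cdot,\theta^\star)$.
Let $\bar\mu$ and $\Sigma\succ0$ be the mean and the covariance of $\phi$ under $\ps$.
Set $\norm v_\star^2\coloneqq v\T\Sigma^{-1}v$ and $\mu^\star\coloneqq\bar\mu+w\theta^\star$.

\begin{lemma}\label{lem:local}
There is $\bar w>0$ such that, for every $w\in(0,\bar w)$, we have $\norm{\mu^\star-\bar\mu}_\star\le1/2$ and the following statements hold.
\begin{enumerate}
\item[(a)] There is $\eps_0>0$, independent of $N$, such that
\begin{align*}
   \tfrac1{10}\norm{\mu(x)-\mu^\star}_\star^2\le\ell(x)\le\norm{\mu(x)-\mu^\star}_\star^2
\end{align*}
whenever $\ell(x)\le\eps_0$ or $\norm{\mu(x)-\mu^\star}_\star^2\le\eps_0$.
\item[(b)] For some $M\le4m$, there are a positive probability vector $\bar f\in\R^M$ and vectors $v_j\in\R^m$ with $\sum_j\bar f_j\norm{v_j}_\star^2=m$.
Moreover, there are a neighborhood $\cU\subset\R^M$ of $\bar f$ and continuous maps $z_j:\cU\to\cC$ such that, for all $f\in\cU$,
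\begin{align*}
   \textstyle\sum_{j=1}^Mf_j\big(\phi(z_j(f))-\mu^\star\big)=0,\qquad\max_j\norm{\phi(z_j(f))-\mu^\star-v_j}_\star\le1 .\tag*{$\square$}
\end{align*}
\end{enumerate}
\end{lemma}

We defer the proof to Appendix~\ref{app:local}.

\subsection{Proof of Theorem~\ref{thm:main}}

\emph{Part (i).}
Given $R\ge1$, define $h$ by $\bar p\,(2\pi)^{d/2}h^d=1/(4R)$. Since $\bar p\ge2^{-d}$, we have $h\le1$.
The kernel $\cK(a,b)\coloneqq e^{-\norm{a-b}^2/(2h^2)}$ is admissible and satisfies $\norm{\ps}_\cK^2\le1/(4R)$.
Moreover,
\begin{align}\label{eq:compare}
   \norm\chi_\cK^2=\frac{h^d}{(2\pi)^{d/2}}\int e^{-h^2\norm\xi^2/2}|\hat\chi(\xi)|^2\de\xi
   \le Ch^{-\alpha}\norm\chi_\alpha^2\le CR^{\beta}\norm\chi_\alpha^2 .
\end{align}
Let $\tau\coloneqq1/(800\,\Gamma)$ and $R_0\coloneqq2^{13}\Gamma^2(B+1)V$.

Suppose that $R_0\le\tau N$. Take $R=R_0$ and $\cS\coloneqq\{x:\norm{\nu_x-\ps}_\cK^2\le\tau/(4N)\}$.
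By the triangle inequality, $\cS$ is $(R,\tau)$-narrow, and~\eqref{eq:range} holds.
If $\PP(x\in\cS)\ge1/2$, Lemma~\ref{lem:bits} would give $(B+1)V\ge2(B+1)V$.
Hence $x\notin\cS$ with probability at least $1/2$, and on this event~\eqref{eq:compare} yields $\cJ(x)\ge cN^{-1}R_0^{-\beta}$.

Suppose instead that $R_0>\tau N$, so that $\mathcal R(N,B,V)\le CN^{-1-\beta}$. Take $R=N$.
Every configuration satisfies $\norm{\nu_x}_\cK^2\ge1/N$, and hence $\norm{\nu_x-\ps}_\cK^2\ge1/(4N)$.
By~\eqref{eq:compare}, $\cJ(x)\ge cN^{-1-\beta}$ for all $x$. This proves (i).

\medskip
\emph{Part (ii).}
Since $\alpha<2$, we have
\begin{align*}
   \norm{\delta_a-\delta_b}_\alpha^2\le\int\min\{4,\norm\xi^2\norm{a-b}^2\}\norm\xi^{-d-\alpha}\de\xi\le C\norm{a-b}^\alpha .
\end{align*}
For a word $v$, let $I_v$ be the closed interval of numbers whose binary digits start with $v$.
Let $F_v$ be the law of $\psi(t)$ for $t$ uniform in $I_v$, and set $D_v\coloneqq(F_{v0}-F_{v1})/2$.
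Then $F_{vb}-F_v=(-1)^bD_v$ for $b\in\{0,1\}$.
If $o_v$ is the increment of $Q$ over $I_v$, the H\"older property of $\gamma$ gives $\norm{D_v}_\alpha^2\le Co_v^\beta$.
Since $\sum_{|v|=j}o_v\le1$ and $\beta<1$, concavity yields
\begin{align}\label{eq:haar}
   \textstyle\sum_{|v|=j}\norm{D_v}_\alpha^2\le C\,2^{j(1-\beta)} .
\end{align}

Given the seeds, the number $t_i$ of an agent of rank $a$ is uniform in $I_a$.
It is therefore almost surely a continuity point of $Q$, and telescoping gives, in $\cH$,
\begin{align*}
   \delta_{x_i}=F_a+\textstyle\sum_{j\ge0}(-1)^{\tilde u_{j+1}}D_{a\tilde u_1\cdots\tilde u_j}.
\end{align*}
Over a team of size $2^k$, the terms $F_a$ add up to $2^k\ps$. Summing over all teams, we get
\begin{align}\label{eq:expansion}
   N(\nu_x-\ps)=\sum_{j\ge0}\ \sum_{k=0}^{\bar k}\ \sum_{|a|=k}\ \sum_{|v|=j}(-1)^{\zeta(a,v)}\,\Delta_{k,v}\,D_{a\tilde v},
\end{align}
where $\tilde v$ is the word obtained from $v$ by the scrambling~\eqref{eq:state} with rank $a$.

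Given the seeds, the numbers $\Delta_{k,v}$ are fixed, and the terms of~\eqref{eq:expansion} are orthogonal in mean.
Indeed, take $(a,v)\ne(a',v')$ with $|v|\ge|v'|$.
The word $\tilde v$ uses only the bits of $\zeta$ indexed by proper prefixes of $v$, and the same holds for $v'$.
Thus $\zeta(a,v)$ is independent of every other factor in the two terms, and their inner product has mean zero.
In addition, $\tilde v$ is uniform in $\{0,1\}^j$, so~\eqref{eq:haar} gives
$\sum_{|a|=k}\E\norm{D_{a\tilde v}}_\alpha^2\le C\,2^{k(1-\beta)}2^{-j\beta}$.
By Fatou's lemma,
\begin{align}\label{eq:variance}
   N^2\,\E\norm{\nu_x-\ps}_\alpha^2\le C\sum_{k=0}^{\bar k}2^{k(1-\beta)}\sum_{j\ge0}2^{-j\beta}\,\E\sum_{|v|=j}\Delta_{k,v}^2 .
\end{align}

For $j<J_k$, the test~\eqref{eq:test} ensures that $\sum_{|v|=j}\Delta_{k,v}^2\le2^{j+1}(1+2^{-J_k}M_k)$.
For $j\ge J_k$, the new digits are independent fair bits, so this sum has expectation $\E M_k$.
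Since $0<\beta<1$, the sum over $j$ in~\eqref{eq:variance} is at most
\begin{align*}
   C\,2^{-\beta J_k}\big(2^{J_k}+\E M_k\big)\le C\,\frac NV\,(\tilde B+1)^{-\beta}\,2^{\beta(1-\beta)(\bar k-k)},
\end{align*}
where we used~\eqref{eq:depth} and Lemma~\ref{lem:teams}. Consequently,
\begin{align*}
   N^2\,\E\norm{\nu_x-\ps}_\alpha^2
   \le C\,\frac NV\,(\tilde B+1)^{-\beta}\,2^{\bar k(1-\beta)}\sum_{k=0}^{\bar k}2^{-(1-\beta)^2(\bar k-k)}
   \le CN\big((\tilde B+1)V\big)^{-\beta}.
\end{align*}
Since $(\tilde B+1)V=\min\{N,(B+1)V\}$, this proves (ii).

\medskip
\emph{Part (iii).}
We first select the statistics.
Let $\lambda_1\ge\lambda_2\ge\cdots$ be the eigenvalues of the covariance operator of $\delta_X\in\cH$, where $X$ has law $\ps$, and let $u_j$ be orthonormal eigenvectors.
For $u\in\cH$, the function $a\mapsto\ip{\delta_a}{u}$ has norm at most $C\norm u_\alpha$ in $H^{(d+\alpha)/2}(\R^d)$.
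Its variance under $\ps$ is at most $\bar p$ times its squared norm in $L^2(\cC)$.
The $j$-th singular value of the restriction map $H^{(d+\alpha)/2}(\R^d)\to L^2(\cC)$ is at most $Cj^{-(1+\beta)/2}$, as one sees by applying a smooth cutoff and expanding in Fourier series on a larger cube.
The min--max principle then gives $\lambda_j\le Cj^{-1-\beta}$.

Fix an integer $n\ge1$ with $n^{3+5\beta}\le N$, and let $\cA\coloneqq\{j\le n:\lambda_j\ge n^{-1-\beta}\}$.
For $j\in\cA$, define $\varphi_j(a)\coloneqq\lambda_j^{-1/2}\ip{\delta_a-\ps}{u_j}$.
These functions have mean zero and variance one under $\ps$. They satisfy $|\varphi_j|\le Cn^{(1+\beta)/2}$, and $\varphi_j\ps=\sqrt{\lambda_j}\,u_j$ in $\cH$.

The protocol is as follows. Each agent draws $y_i$ from $\ps$.
For $j\in\cA$, the message contains the moment $\mu_j\coloneqq\frac1N\sum_i\varphi_j(y_i)$, rounded toward zero to a multiple $\hat\mu_j$ of $h_j\coloneqq N^{-1/2}(j/n)^{(1+\beta)/2}$.
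Let $\eta\coloneqq n^{-\beta}$ and
\begin{align*}
   q\coloneqq\Big(1-\frac{1-\eta}\eta\sum_{j\in\cA}\hat\mu_j\varphi_j\Big)\ps .
\end{align*}
If $q\ge0$, each agent independently selects a fresh sample from $q$ with probability $\eta$, and otherwise keeps $x_i=y_i$.
If $q\ge0$ fails, all agents keep $x_i=y_i$.

Since $\E|\hat\mu_j/h_j|\le(n/j)^{(1+\beta)/2}$, Jensen's inequality bounds the expected message length by
\begin{align*}
   4n+(1+\beta)\log_2(n^n/n!)\le C_0n,\qquad C_0\coloneqq6+2\beta .
\end{align*}
On the event $\{q\ge0\}$, the conditional variance of $\nu_x$ given $y$ is at most $C\eta/N$, and
\begin{align*}
   \E[\nu_x-\ps\mid y]=(1-\eta)\Big(\nu_y-\ps-\sum_{j\in\cA}\hat\mu_j\sqrt{\lambda_j}\,u_j\Big).
\end{align*}
The expected squared norm of the right-hand side is at most
$\sum_{j\in\cA}\lambda_jh_j^2+\frac1N\sum_{j\notin\cA}\lambda_j\le Cn^{-\beta}/N$.

Failure of $q\ge0$ requires $\sum_{j\in\cA}|\mu_j|\ge c\,n^{-(1+3\beta)/2}$.
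This sum has second moment at most $n^2/N$, so the failure has probability at most $Cn^{3+3\beta}/N\le Cn^{-2\beta}$.
As $\nu_y-\ps$ is an average of bounded, centered, independent vectors, $\E\norm{\nu_y-\ps}_\alpha^4\le C/N^2$.
By the Cauchy--Schwarz inequality, the failure contributes at most $Cn^{-\beta}/N$ to the expected cost.

Altogether, $\E\,\cJ(x)\le Cn^{-\beta}/N$.
If $B\ge C_0$, we take $n=\lfloor B/C_0\rfloor$.
If $B<C_0$, independent sampling already gives the claimed order. \fin

\subsection{Proof of Theorem~\ref{thm:bilevel}}

We take $\bar w$ from Lemma~\ref{lem:local} and $c\le1/2$.
We choose $\bar N\ge2$ so large that $\eps\le m/N$ implies $\eps\le\min\{\eps_0,1/40\}$.

\emph{Part (i).}
Let $W(t)\coloneqq\sum_{|j|\le\kappa}\big(1-\frac{|j|}{\kappa+1}\big)e^{\mathrm ijt}\ge0$ be the Fej\'er kernel, and define
\begin{align*}
   \cK_1(\cos t,\cos t')\coloneqq\frac{W(t-t')+W(t+t')}{\kappa+1}
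   =\frac2{\kappa+1}\sum_{|j|\le\kappa}\Big(1-\frac{|j|}{\kappa+1}\Big)\cos(jt)\cos(jt').
\end{align*}
Since $W(0)=\kappa+1$, the product kernel $\cK(a,b)\coloneqq\prod_{l=1}^d\cK_1(a_l,b_l)$ is admissible.
It is a polynomial of degree at most $\kappa$ in each coordinate.
Since $W$ has integral $2\pi$ over a period,
\begin{align}\label{eq:row}
   \int_\cC\cK(a,b)\,\ps(b)\,\de b\le\frac{\bar p\,(2\pi)^d}{m+1}\eqqcolon\frac1{4R}\qquad\text{for all }a\in\cC .
\end{align}
In particular, $\norm{\ps}_\cK^2\le1/(4R)$.

Let $\chi$ be a signed measure of zero mass on $\cC$, and let $v\coloneqq\int\phi\,\de\chi$.
With $g\coloneqq v\T\Sigma^{-1}(\phi-\bar\mu)$, the measures $\chi$ and $g\ps$ give the same integrals to $1$ and to $\phi$.
Using $2g(a)g(b)\le g(a)^2+g(b)^2$ and~\eqref{eq:row}, we obtain
\begin{align}\label{eq:schur}
   \norm\chi_\cK^2=\norm{g\ps}_\cK^2\le\frac1{4R}\int g^2\ps=\frac{\norm v_\star^2}{4R}.
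\end{align}

Let $\cS\coloneqq\{x:\ell(x)\le\eps\}$.
For $x,x'\in\cS$, Lemma~\ref{lem:local} gives $\norm{\mu(x)-\bar\mu}_\star\le1$ and $\norm{\mu(x)-\mu(x')}_\star^2\le40\eps$.
By~\eqref{eq:schur}, $\cS$ is $(R,\tau)$-narrow with $\tau\coloneqq\max\{10N\eps/R,\ R/N\}$.
The number $R$ is a constant multiple of $m+1$.
Hence $m\ge CV$ implies $R\ge16\,\Gamma^2V$ if $C$ is large.
Also, $1/(200\,\Gamma\tau)\ge\Lambda_\eps^{1/2}\ge1$ if $c$ is small and $\bar N$ is large.
Thus~\eqref{eq:range} holds, and Lemma~\ref{lem:bits} proves (i).

\medskip
\emph{Part (ii).}
We use the objects of Lemma~\ref{lem:local}(b).
Each agent draws a label $j$ with probability $\bar f_j$, and $f_j$ denotes the fraction of agents with label $j$.
The message encodes an approximation $\hat f$ of $f$.
If $\hat f\in\cU$, the agents with label $j$ select $z_j(\hat f)$, and otherwise they select any fixed point.
In the first case, since $\sum_jf_j=1$,
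\begin{align}\label{eq:residual}
   \norm{\mu(x)-\mu^\star}_\star
   =\Big\|\sum_j(f_j-\hat f_j)\big(\phi(z_j(\hat f))-\mu^\star\big)\Big\|_\star
   \le\Big\|\sum_j(f_j-\hat f_j)v_j\Big\|_\star+\sum_j|f_j-\hat f_j| .
\end{align}

One option is to send the $M$ counts exactly, using at most $Cm\log_2N$ bits.
Then $\hat f=f$, and $\ell(x)=0$ whenever $f\in\cU$.
The probability of this event tends to one as $N\to\infty$.

For $\eps>0$ there is a second option. Let $h_j\coloneqq(\bar f_j\eps/(16m))^{1/2}$.
Using $\zeta$, round each $f_j-\bar f_j$ independently and without bias to one of the two nearest multiples of $h_j$, and call the result $\hat f_j-\bar f_j$.
The transmitted integers have expected absolute value at most $1+4\sqrt{m/(N\eps)}$.
The expected message length is therefore at most $Cm\log_2(m/(N\eps))$.
The last sum in~\eqref{eq:residual} is at most $\sum_jh_j\le\sqrt{M\eps/(16m)}\le\sqrt\eps/2$.
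The term before it has second moment at most $\frac14\sum_jh_j^2\norm{v_j}_\star^2=\eps/64$, so it exceeds $\sqrt\eps/2$ with probability at most $1/16$.
Moreover, $\PP(\hat f\in\cU)\to1$ as $N\to\infty$, uniformly in $\eps\le m/N$.
By Lemma~\ref{lem:local}(a), $\ell(x)\le\eps$ with probability at least $1/2$ for large $N$.
Choosing the cheaper option proves (ii). \fin

\section{Conclusions}

We quantified the trade-off between communication and macroscopic accuracy for anonymous agents with i.i.d.\ private data.
Under Assumptions~\ref{ass:graph}--\ref{ass:cost} and for $\alpha<\min\{2,d\}$, the order of the optimal cost is determined by the product of the common bits and the size of the local neighborhood.
For large swarms without local rounds, a few bits for each of a set of suitable moments are order-optimal at every smoothness.
This supports the idea of compression in~\cite{bild,rebild}, although we do not claim that the hypergradient iterations of those works attain the bound.

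We have not shown that Theorem~\ref{thm:main}(i) is tight for $\alpha\ge\min\{2,d\}$ outside the range of part (iii), nor that Theorem~\ref{thm:bilevel}(i) is tight when $V$ is large.
Our upper bounds also do not charge for motion, or for computing the network sums from which the common bits are formed.

\appendix

\subsection{Proof of Lemma~\ref{lem:anti}}\label{app:anti}

We use the following case of~\cite[Thm.~1(i)]{cdp}.
Let $g_1,\dots,g_n$ be centered, jointly Gaussian variables of unit variance whose covariance matrix is at most $PI$ in the semidefinite order.
Then, for all nonnegative measurable functions $f_b$,
\begin{align}\label{eq:holder}
   \textstyle\E\prod_bf_b(g_b)\le\prod_b\big(\E f_b(g_b)^P\big)^{1/P}.
\end{align}
In this proof, norms and inner products of measures are those induced by the kernel in~\eqref{eq:narrow}.
Nonnegative measures have nonnegative inner products.

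\emph{Step 1: resampling distant blocks.}
Take a maximal set of agents $i_1,\dots,i_n$ with mutual distances greater than $6r$.
The balls of radius $6r$ around them cover the graph, so
\begin{align}\label{eq:n}
   n\ge N/(\Gamma V).
\end{align}
Let $\omega'$ be obtained from $\omega$ by independently resampling the seeds in $\bigcup_b\cB(i_b,2r)$, and let $x'$ be the resulting configuration.
Given the other seeds, $x$ and $x'$ are i.i.d.
Hence, by Jensen's inequality, the event $E\coloneqq\{x\in\cS,\ x'\in\cS\}$ satisfies $\PP(x\in\cS)^2\le\PP(E)$.
The balls $\cB(i_b,3r)$ are disjoint, and $x_i=x_i'$ outside them. Define
\begin{align*}
   X_b\coloneqq\sum_{i\in\cB(i_b,3r)}\delta_{x_i},\qquad X_b'\coloneqq\sum_{i\in\cB(i_b,3r)}\delta_{x_i'},\qquad Z_b\coloneqq X_b-X_b' .
\end{align*}
Then $\sum_bZ_b=N(\nu_x-\nu_{x'})$ and $|\ip{Z_b}{Z_{b'}}|\le\ip{X_b+X_b'}{X_{b'}+X_{b'}'}$.
On $E$, condition~\eqref{eq:narrow} therefore gives
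\begin{align}\label{eq:onE}
   \Big\|\sum_bZ_b\Big\|^2\le N\tau,\qquad
   \sum_{b,b'}\ip{X_b}{X_{b'}'}\le\frac{N^2}R,\qquad
   \sum_{b,b'}|\ip{Z_b}{Z_{b'}}|\le\frac{4N^2}R .
\end{align}
An agent in $\cB(i_b,3r)$ sees no seed of $\cB(i_{b'},2r)$ for $b'\ne b$.
Exchanging $\omega$ and $\omega'$ on $\cB(i_b,2r)$ thus changes the sign of $Z_b$ and leaves the other $Z_{b'}$ unchanged.
This exchange preserves the joint law of $(\omega,\omega')$.
Consequently, $(Z_b)_b$ has the same law as $(\sigma_bZ_b)_b$, where the $\sigma_b$ are fair signs, independent of each other and of everything else.

\emph{Step 2: many blocks fluctuate.}
Let $T_{bb'}$ be the fraction of the $V$ agents $i\in\cB(i_b,r)$ for which $\ip{\delta_{x_i}}{X_{b'}'}>1/2$.
The states of these agents depend only on the restriction of $\omega$ to $\cB(i_b,2r)$.
These restrictions are independent of each other and of $\omega'$.
Since all $x_i$ have the same law, $\E[T_{bb'}\mid\omega']$ does not depend on $b$.
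Given $\omega'$, the variables
\begin{align*}
   U_b\coloneqq T_{bb}-\frac1n\sum_{b'}T_{bb'}\in[-1,1]
\end{align*}
are therefore independent, and their sum has mean zero.
By Hoeffding's inequality, the event $E_0\coloneqq\{\sum_bU_b\le n/8\}$ fails with probability at most $e^{-n/128}$.

Consider the event $E\cap E_0$.
Since $T_{bb'}\le\frac2V\ip{X_b}{X_{b'}'}$, equations~\eqref{eq:onE}, \eqref{eq:n}, and~\eqref{eq:range} give
\begin{align*}
   \frac1n\sum_{b,b'}T_{bb'}\le\frac{2N^2}{nVR}\le\frac{2\,\Gamma^2V}R\,n\le\frac n8 .
\end{align*}
Thus $\sum_bT_{bb}\le n/4$, and at least $n/2$ blocks satisfy $T_{bb}\le1/2$.
For such a block, let $Y$ be the sum of $\delta_{x_i}$ over the agents $i\in\cB(i_b,r)$ with $\ip{\delta_{x_i}}{X_b'}\le1/2$.
This sum has $l\ge V/2$ terms. Admissibility gives $\norm Y^2\ge l$ and
\begin{align*}
   \ip Y{Z_b}=\ip Y{X_b}-\ip Y{X_b'}\ge\norm Y^2-l/2\ge\norm Y^2/2 .
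\end{align*}
By the Cauchy--Schwarz inequality, $\norm{Z_b}^2\ge\norm Y^2/4\ge V/8$.

Now define
\begin{align*}
   \cA\coloneqq\Big\{b:\ \norm{Z_b}^2\ge\frac V8,\ \ \sum_{b'}|\ip{Z_b}{Z_{b'}}|\le\frac{16N^2}{nR}\Big\}.
\end{align*}
By~\eqref{eq:onE}, at most $n/4$ blocks violate the second condition on $E$.
Hence $|\cA|\ge n/4$ on $E\cap E_0$.
The set $\cA$ is unaffected by changes of sign of the $Z_b$, so Step 1 yields
\begin{align}\label{eq:reduce}
   \PP(E)\le e^{-n/128}+\PP\Big(|\cA|\ge\frac n4,\ \Big\|\sum_b\sigma_bZ_b\Big\|^2\le N\tau\Big).
\end{align}

\emph{Step 3: the fluctuations rarely cancel.}
Fix vectors $Z_b$ with $|\cA|\ge n/4$, and set
\begin{align*}
   P\coloneqq\frac{128\,\Gamma N}R,\qquad D\coloneqq\frac n{4P},\qquad\lambda^2\coloneqq\frac{2D}{N\tau}.
\end{align*}
Let $g$ be a standard Gaussian vector in the Euclidean space spanned by the $Z_b$.
By Markov's inequality and the formula for the Gaussian characteristic function,
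\begin{align}\label{eq:fourier}
   \PP_\sigma\Big(\Big\|\sum_b\sigma_bZ_b\Big\|^2\le N\tau\Big)
   \le e^D\,\E_\sigma e^{-\frac{\lambda^2}2\norm{\sum_b\sigma_bZ_b}^2}
   =e^D\,\E_g\prod_b\cos(\lambda\ip g{Z_b})
   \le e^D\,\E_g\prod_{b\in\cA}|\cos(\lambda\ip g{Z_b})| .
\end{align}
For $b\in\cA$, the variables $g_b\coloneqq\ip g{Z_b}/\norm{Z_b}$ have unit variance.
By the definition of $\cA$ and~\eqref{eq:n}, the absolute row sums of their covariance matrix are at most $\frac8V\cdot\frac{16N^2}{nR}\le P$.
So this matrix is at most $PI$, and~\eqref{eq:holder} applies.

Let $a_b\coloneqq\lambda\norm{Z_b}$.
The sum of a unimodal density over a translate of $\pi\mathbb Z$ is at most its maximum plus $1/\pi$.
Also, $|\cos t|\le e^{-t^2/2}$ for $|t|\le\pi/2$. Therefore
\begin{align*}
   \E|\cos(a_bg_b)|^P\le\Big(\frac1{a_b\sqrt{2\pi}}+\frac1\pi\Big)\sqrt{\frac{2\pi}P}
   \le\frac1{a_b\sqrt P}+\frac1{\sqrt P}\le5\sqrt{\Gamma\tau}<1 .
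\end{align*}
Here we used $a_b^2P\ge nV/(16N\tau)\ge1/(16\,\Gamma\tau)$ and $1/P\le R/N\le\tau$.
Since $|\cA|/P\ge D$, the right-hand side of~\eqref{eq:fourier} is at most $(5e\sqrt{\Gamma\tau})^D\le(200\,\Gamma\tau)^{D/2}$.
The first term of~\eqref{eq:reduce} obeys the same bound, because
$e^{-n/128}=(e^{-P/16})^{D/2}$ and $e^{-P/16}\le16/P\le16\tau$.
We conclude that $\PP(x\in\cS)^2\le2\,(200\,\Gamma\tau)^{D/2}$.
By~\eqref{eq:n}, $D\ge R/(2^9\Gamma^2V)$, and the lemma follows. \fin

\subsection{Proof of Lemma~\ref{lem:teams}}\label{app:teams}

The members of the cluster of agent $i$ lie in $\cB(i,2r/3)$, and their heads are determined by the priorities in $\cB(i,r)$.
Thus the view of $i$ determines its team, its rank, and the random bits of its team.
The message is a sequence of words $0\cdots01$, one for each pair $(k,v)$ in a fixed order.
Each agent can read from it which draws were accepted, and so it can compute its state.

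We next bound the length of the message.
Consider a test with $n\ge1$ teams, and let $\eta\coloneqq2^{(|v|-J_k)/2}\le1$.
The imbalance $\Delta$ of a draw is a sum of $n$ fair signs.
By Chebyshev's inequality, $\PP(|\Delta|\le2\sqrt n)\ge3/4$.
At most $3\sqrt n$ integers with the parity of $n$ have absolute value at most $2\sqrt n$.
At least $\eta\sqrt n$ of them have absolute value at most $1+\eta\sqrt n$, and these are the most likely values of $\Delta$.
Each draw is therefore accepted with probability at least $\eta/4$.
If $n=0$, the first draw is accepted.
When $J_k\ge1$, the expected number of bits spent on teams of size $2^k$ is at most
\begin{align*}
   \sum_{j=0}^{J_k-1}2^j\cdot4\cdot2^{(J_k-j)/2}\le10\cdot2^{J_k}\le B_k .
\end{align*}
When $J_k=0$, no bits are spent. By~\eqref{eq:depth}, $\E|s|\le B$.

Finally, $M_k$ is at most the number of heads.
Take a maximal set $\mathcal Z$ of agents with mutual distances greater than $r/6$.
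The balls of radius $r/12$ around them are disjoint, so $|\mathcal Z|\le N/V(r/12)\le\Gamma^2N/V$.
Suppose that $j$ is the head of $i$, and choose $z\in\mathcal Z$ within distance $r/6$ of $i$.
Then $j\in\cB(z,r/2)$, and $j$ has the highest priority in $\cB(z,r/6)\cup\{j\}$.
For a fixed pair $(z,j)$, the latter event has probability at most $1/V(r/6)$.
The expected number of heads is thus at most $|\mathcal Z|\,V(r/2)/V(r/6)\le\Gamma^3N/V$. \fin

\subsection{Proof of Lemma~\ref{lem:local}}\label{app:local}

We take $\bar w$ smaller than the least eigenvalue of $\Sigma$ and such that $\bar w\norm{\theta^\star}_\star\le1/2$. It is reduced once more below.

(a) Let $A\coloneqq\ln Z$. The lower-level optimality condition is $\nabla A(\theta)+w\theta=\mu$.
Hence $\theta$ and $\ell$ are smooth functions of $\mu\in\R^m$ that do not depend on $N$, and $\mu=\mu^\star$ corresponds to $\theta=\theta^\star$.
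With $v\coloneqq\mu-\mu^\star$, Taylor's formula gives
\begin{align*}
   \ell=\tfrac12\,v\T(\Sigma+wI)^{-1}\Sigma(\Sigma+wI)^{-1}v+o(\norm v^2).
\end{align*}
The quadratic term lies between $\frac18\norm v_\star^2$ and $\frac12\norm v_\star^2$, which proves the inequalities for small $v$.
It remains to check that $\ell\to0$ forces $v\to0$.
By Pinsker's inequality, $\ell\to0$ implies $\nabla A(\theta)\to\nabla A(\theta^\star)$.
Since $\nabla^2A\succ0$, the map $\nabla A$ is injective and has a continuous inverse on its open image.
Thus $\theta\to\theta^\star$ and $\mu\to\mu^\star$.

(b) No nonzero linear combination of the entries of $\phi$ is constant.
We can therefore choose $m$ interior points of $\cC$ at which the partial derivatives of $\phi$ together span $\R^m$.
Let $\tilde\phi\coloneqq(\phi,\norm{\phi-\bar\mu}_\star^2)\in\R^{m+1}$, and let $H$ be the convex hull of $\tilde\phi(\operatorname{int}\cC)$.
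The mean of $\tilde\phi$ under $\ps$ is $(\bar\mu,m)$.
This point lies in the relative interior of $H$.
Otherwise, an affine function that is nonnegative and not identically zero on $H$ would vanish there, which contradicts $\ps>0$.

It follows that $(\bar\mu,m)$ is a strict convex combination of the values of $\tilde\phi$ at the $m$ chosen points and of one further point of $H$.
By Carath\'eodory's theorem, the latter is a convex combination of at most $m+2$ values of $\tilde\phi$.
We obtain $M\le2m+2\le4m$ interior points $\bar z_j$ and a positive probability vector $\bar f$ such that $v_j\coloneqq\phi(\bar z_j)-\bar\mu$ satisfy
$\sum_j\bar f_jv_j=0$ and $\sum_j\bar f_j\norm{v_j}_\star^2=m$.

The map $(z,f,\mu)\mapsto\sum_jf_j(\phi(z_j)-\mu)$ vanishes at $(\bar z,\bar f,\bar\mu)$, and its derivative with respect to $z$ is surjective there.
By the implicit function theorem, it has a continuous zero $z(f,\mu)\in(\operatorname{int}\cC)^M$ on a neighborhood $\cU\times\cU'$ of $(\bar f,\bar\mu)$, with $z(\bar f,\bar\mu)=\bar z$.
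We shrink this neighborhood so that $\norm{\phi(z_j(f,\mu))-\mu-v_j}_\star\le1$ on it for all $j$.
Finally, we reduce $\bar w$ so that $\mu^\star\in\cU'$, and we set $z_j(f)\coloneqq z_j(f,\mu^\star)$. \fin

\end{document}
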